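# Agnostic Active Learning of Smooth Decision Boundaries: Insights from Abstention

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classifiers with smooth decision boundaries are a basic model in nonparametric statistics. Their optimal active learning rates are known under noise conditions that place the Bayes classifier in the class. In the agnostic setting, where labels are arbitrary, existing upper and lower bounds differ by polynomial factors. This paper closes that gap. For $\alpha$-Hölder boundaries in $[0,1]^d$ and marginal densities bounded above and below, we show that the minimax label complexity is $\widetilde\Theta\big((\nu+\varepsilon)^{2-\rho}\varepsilon^{-2}+\varepsilon^{-\rho}\big)$, where $\rho=(d-1)/\alpha$ and $\nu$ is the best error in the class. Active learning is therefore polynomially better than passive learning at every noise level when $\rho>1$. When $\rho\ge2$, arbitrary noise costs only logarithmic factors. As in the work of Zhu and Nowak, a learner that abstains needs only a coarse model. We use such models at a sequence of scales and estimate the price of abstaining at each one. We also show that metric entropy does not explain these savings, by constructing a class with the same entropy bound that requires $\widetilde\Omega(\varepsilon^{-1-\rho})$ labels.

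## 1 Introduction

We consider active learning of classifiers whose decision boundary is the graph of a smooth function. These *boundary fragments* are a standard test case for nonparametric classification (Mammen and Tsybakov, 1999; Tsybakov, 2004). Our interest is in the *agnostic* setting (Balcan et al., 2006), in which the learner must compete with the best classifier in the class whatever the labels are.

Two lines of work address smooth boundaries. Castro and Nowak (2008), Yan et al. (2016) and Locatelli et al. (2018) obtain optimal rates by searching for the boundary along vertical lines. They need the Bayes label to change exactly once on each line, and they need the noise to obey a pointwise bound. Wang (2011) studies the agnostic problem through the disagreement coefficient, which he shows to be polynomially large. The resulting guarantees are suboptimal, and they offer nothing over passive learning when the best error is a constant. To our knowledge, the agnostic minimax label complexity has remained unknown. It was not even known whether active learning helps at a constant noise level, where for a fixed VC class it cannot improve the rate $\varepsilon^{-2}$ (Kääriäinen, 2006).

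We determine this label complexity up to logarithmic factors. Our approach has a parallel in Zhu and Nowak (2022), who study a different model, in which the regression function is smooth. They show that a learner with an abstention option can use an approximating class whose accuracy is set by the abstention margin, with only logarithmic dependence on the target error $\varepsilon$. Our learner likewise keeps a coarse boundary, abstains on a tube around it, and queries only inside the tube. Its model is only as accurate as the tube is wide. It then narrows the tube and refines the model.

The difficulty is to decide where the tube should go. Suppose labels are fair coins everywhere except in a very thin strip around a rough boundary. A coarse boundary rarely meets the strip, so its error reveals almost nothing about whether the strip is nearby. A fixed abstention cost (Chow, 1970) does not reveal this either. We instead charge each tube the error that can be achieved by refining inside it, and we show that this price can be estimated far more cheaply than the refinement can be carried out.

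### 1.1 Problem setting

Let $d\ge2$, $D=d-1$ and $U=[0,1]^D$. Instances are $x=(u,z)\in U\times[0,1]$, labels are $y\in\{0,1\}$, and $\eta(x)=\mathbb P(y=1\mid x)$. The marginal of $x$ has an unknown density $\mu$. Unless stated otherwise, $1/A\le\mu\le A$. **We assume nothing about $\eta$ beyond measurability.** The learner sees an i.i.d. stream of instances and decides, for each, whether to query its label. We write $\mathrm{err}(h)=\mathbb P(h(x)\ne y)$.

**Smooth boundaries.** For $f:U\to\mathbb R$, let $h_f(u,z)=\mathbb 1(z\ge f(u))$. Fix $\alpha,L>0$. The Hölder class $\Sigma$ consists of the functions $g:U\to[0,1]$ whose partial derivatives of orders $1,\dots,\lceil\alpha\rceil-1$ are bounded by $L$, and whose derivatives of order $\lceil\alpha\rceil-1$ are Hölder continuous with exponent $\alpha-\lceil\alpha\rceil+1$ and constant $L$. Its sup-norm metric entropy at scale $\kappa$ has order $\kappa^{-\rho}$, where $\rho=D/\alpha$. Define
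$$\nu=\min_{g\in\Sigma}\mathrm{err}(h_g),\qquad \mathrm{excess}(h)=\mathrm{err}(h)-\nu .$$
The minimum exists by compactness. The learner may output any classifier.

**Notation.** For a cube $Q\subseteq U$, $|Q|$ is its volume and $\|f\|_Q=\sup_Q|f|$. We write $\|f\|_1=\int_U|f|$, and $\|Z\|_{(\ell)}=(\mathbb E|Z|^\ell)^{1/\ell}$ for a random variable $Z$. Constants may depend on $d,\alpha,L,A$, which the learner knows. Tildes hide powers of $\log(1/(\varepsilon\delta))$, where $\delta$ is the failure probability.

### 1.2 Contributions and paper organization

Our main result is proved through an algorithm (Section 2) and a matching lower bound (Section 3).

**Theorem 1 (Informal).** *The minimax number of labels needed for excess error $\varepsilon$ is $\widetilde\Theta(\Lambda(\nu,\varepsilon))$, where*
$$\Lambda(\nu,\varepsilon)=\frac{(\nu+\varepsilon)^{2-\rho}}{\varepsilon^2}+\varepsilon^{-\rho}.$$

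For constant $\nu$, this is $\varepsilon^{-\max\{2,\rho\}}$. Passive learning needs order $\varepsilon^{-\max\{2,1+\rho\}}$ labels, and we know of no earlier active bound below that.

For general $\nu\ge\varepsilon$, compare the optimal leading term $V\nu^2/\varepsilon^2$ for classes of VC dimension $V$ (Hanneke, 2025). A class that approximates $\Sigma$ to accuracy $\varepsilon$ has $V$ of order at least $\varepsilon^{-\rho}$. Theorem 1 improves the resulting bound by a factor $(\nu/\varepsilon)^{\min\{\rho,2\}}$. When $\rho\le2$, the learner pays only for a model of accuracy $\nu$.

Section 3 also shows that no argument based on entropy alone can give Theorem 1 when $\rho>1$.

**Theorem 2 (Informal).** *Some class of boundaries with sup-norm entropy $O(\kappa^{-\rho})$ requires $\widetilde\Omega(\varepsilon^{-1-\rho})$ labels for agnostic active learning under the uniform marginal.*

Section 4 gives consequences for prediction at a single point, for monotone classifiers, and for misspecified Tsybakov noise.

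**Technical contributions.** The price of abstention is an alternating sequence of averages and minima, whose depth grows with $1/\varepsilon$. Multilevel Monte Carlo handles one layer at a polylogarithmic overhead, but these overheads multiply across layers. We cancel them against the geometry: deeper layers concern thinner tubes, and one labeled sample serves all thin tubes inside a thick one. To obtain the dependence on $\nu$, we charge estimation error only to the cubes on which the learner loses track of the best boundary, and we bound their total volume.

### 1.3 Additional related work

Disagreement-based methods under entropy conditions are analyzed by Koltchinskii (2010) and Hanneke (2011). Their bounds contain the disagreement coefficient, which for smooth boundaries can have order $r^{-\rho/(1+\rho)}$ at radius $r$ (Wang, 2011). Hanneke and Yang (2015) study distribution-free minimax rates for VC classes and pose the fixed-marginal problem as open. Theorem 1 answers its agnostic version for smooth boundaries under the uniform marginal. Petersen and Voigtlaender (2021) show that entropy governs noiseless passive learning of boundaries.

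Several of our tools come from earlier work. Piecewise polynomial boundaries are used by Castro and Nowak (2008), and abstention tubes by Locatelli et al. (2018). Blum and Hu (2018) and Backurs et al. (2020) estimate the best error in a class by splitting it into local problems and sampling a few. Recursive sampling of a value function appears in Kearns et al. (2002). Andoni et al. (2010) approximate edit distance by a tree relaxation sampled at nonuniform precisions. Multilevel Monte Carlo is due to Heinrich (2001) and Giles (2008); Beck et al. (2020) and Syed and Wang (2023) treat repeated nesting.

## 2 Label complexity of agnostic boundary learning

We define the price of abstention in Section 2.1 and estimate it in Section 2.2. Section 2.3 presents the learner.

### 2.1 Approximation and the price of abstention

Let $m=(2\eta-1)\mu$ on $U\times[0,1]$. Extend it by $m=1$ for $z>1$ and $m=-1$ for $z<0$, so that $|m|\le A$ everywhere. For bounded measurable $f,g$, define
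$$\Delta_Q(f,g)=\frac1{|Q|}\int_Q\int_{f(u)}^{g(u)}m(u,z)\,dz\,du .$$
Then $\Delta_Q(f,g)+\Delta_Q(g,g')=\Delta_Q(f,g')$ and $|\Delta_Q(f,g)|\le A\|f-g\|_Q$. If $g$ takes values in $[0,1]$ and $\bar f$ is $f$ clipped to $[0,1]$, then
$$\Delta_U(g,f)=\mathrm{err}(h_f)-\mathrm{err}(h_g)+\|f-\bar f\|_1. \tag{1}$$

Given a budget parameter $n\ge2$ and $\delta\in(0,1)$, set
$$\ell=\lceil C_0\log(n/\delta)\rceil,\quad b=\lceil (C_1\ell^4)^{1/\alpha}\rceil,\quad M=\min\{j:b^{jD}\ge n\},\quad H_j=H_0b^{-j\alpha}.$$
The constants $H_0,C_0,C_1$, and two further constants $K,C_2$, are fixed in Appendix A. For $0\le j\le M$, let $\mathcal Q_j$ be the partition of $U$ into cubes of side $b^{-j}$. The *children* of $Q\in\mathcal Q_j$ are the cubes of $\mathcal Q_{j+1}$ inside it.

**Proposition 1.** *There is a set $\Pi\ni0$ of polynomials of degree less than $\alpha$, with $\log|\Pi|=O(M\log b)$, such that for every $g\in\Sigma$, $j\le M$ and $Q\in\mathcal Q_j$, some $p\in\Pi$ satisfies $\|g-p\|_Q\le H_j/4$.*

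For $p\in\Pi$, let $V_Q(p)=0$ when $Q\in\mathcal Q_M$. For $Q\in\mathcal Q_j$ with $j<M$, and its children $Q'$, let
$$W_{Q'}(p)=\min_{q\in\Pi:\ \|q-p\|_{Q'}\le H_j/2}\big[\Delta_{Q'}(p,q)+V_{Q'}(q)\big],\qquad V_Q(p)=b^{-D}\sum_{Q'}W_{Q'}(p). \tag{2}$$
We call $V_Q(p)$ the *price of abstention*. It is the change in error, relative to $h_p$, obtained by abstaining near $p$ and letting the finer levels decide optimally.

**Proposition 2.** *Let $Q\in\mathcal Q_j$ and $p\in\Pi$.*

1. *There is a function $\phi$ with $\|\phi-p\|_Q\le H_j$ and $V_Q(p)=\Delta_Q(p,\phi)$. Moreover, $|V_Q(p)|\le AH_j$, and $|W_{Q'}(p)|\le AH_j$ for each child $Q'$.*
2. *If $g\in\Sigma$ and $\|g-p\|_Q\le H_j/4$, then $\Delta_Q(g,p)+V_Q(p)\le AH_M$.*

The first part says that refinement stays within a tube. The second says that, once the price is included, a coarse approximation of $g$ scores as well as $g$ up to the *finest* scale.

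### 2.2 Estimating the price

A *tube of width $w$* is a set $T=\{(u,z):|z-f(u)|\le w/2\}$. All labels are obtained through the following operation.

**Scanning a tube.** For $\lambda\ge1$, $\mathsf{Scan}(Q,T,\lambda)$ observes $J=\lceil\lambda/|Q|\rceil$ fresh instances and queries those in $T\cap(Q\times\mathbb R)$. For any $f,g$ whose graphs over $Q$ lie in $T$, it forms
$$\frac1{J|Q|}\sum_{i=1}^J\mathbb 1(u_i\in Q)\,(2y_i-1)\big(h_f(x_i)-h_g(x_i)\big).$$
Only queried points contribute to this sum. Adding the known contribution of $z\notin[0,1]$ gives an unbiased estimate $\widehat\Delta_Q(f,g)$ of $\Delta_Q(f,g)$. We define the *cost* of the scan as $\lambda w$. It bounds the expected number of queries up to a constant.

For $Q\in\mathcal Q_j$, we say that $T$ *covers $p$ on $Q$* if it contains $\{(u,z):u\in Q,\ |z-p(u)|\le H_j\}$. Algorithm 1 estimates the prices of all covered polynomials from the same labels.

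---

**Algorithm 1** $\mathsf{Price}(Q,T,\xi)$

**Input:** a cube $Q\in\mathcal Q_j$, a tube $T$, an accuracy $\xi>0$.

1. If $j=M$ or $\xi\ge AH_j$, return $\widehat V_Q\equiv0$.
2. Let $a_i=2^{-i}AH_j$, $I=\min\{i:a_i\le\xi/2\}$ and $N_i=\lceil144\ell^3a_i^2/\xi^2\rceil$.
3. For a child $Q'$, define a subroutine $\mathsf{Step}(Q',i)$ that returns a function of $p$. For $i=0$, it returns zero. For $i\ge1$, it runs $\mathsf{Scan}(Q',T,C_2\ell H_j/a_i^2)$ and $\mathsf{Price}(Q',T,a_i/6)$, and returns
$$p\mapsto\min_{q\in\Pi:\ \|q-p\|_{Q'}\le H_j/2}\big[\widehat\Delta_{Q'}(p,q)+\widehat V_{Q'}(q)\big].$$
4. Draw independent uniform children $Q_{it}$ of $Q$. Using fresh data and randomness in every call, return
$$\widehat V_Q=\sum_{i=1}^I\frac1{N_i}\sum_{t=1}^{N_i}\big[\mathsf{Step}(Q_{it},i)-\mathsf{Step}(Q_{it},i-1)\big].$$

---

**Theorem 3.** *Suppose $\mu\le A$. Let $Q\in\mathcal Q_j$, let $T$ have width $w$, and let $AH_j/\xi\le2^{\ell-2}$. Then Algorithm 1 has total cost at most $C_1\ell^5wH_j/\xi^2$, and*
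$$\|\widehat V_Q(p)-V_Q(p)\|_{(\ell)}\le\xi$$
*for every $p\in\Pi$ that $T$ covers on $Q$.*

When $w$ is comparable to $H_j$, this is, up to logarithms, the cost of comparing two fixed classifiers inside the tube. The many possible refinements add no polynomial factor.

### 2.3 The algorithm and its guarantees

Algorithm 2 assigns a polynomial to every cube, from coarse to fine. Each choice minimizes estimated error plus estimated price.

---

**Algorithm 2** Active learning with priced abstention

**Input:** a budget parameter $n\ge2$, a confidence level $\delta\in(0,1)$.

1. Set $p_U=0$ and $\xi_j=H_j\min\{1,\sqrt{b^{jD}/n}\}$.
2. For $j=1,\dots,M$ and each $Q\in\mathcal Q_j$:
   - Let $p$ be the polynomial of the parent of $Q$, and let $T=\{(u,z):|z-p(u)|\le3KH_{j-1}\}$.
   - Run $\mathsf{Scan}(Q,T,C_2\ell H_{j-1}/\xi_j^2)$ and $\mathsf{Price}(Q,T,\xi_j)$.
   - Call $q\in\Pi$ a *candidate* if $\|q-p\|_Q\le2KH_{j-1}$. Let $p_Q$ be a candidate minimizing $\widehat\Delta_Q(p,q)+\widehat V_Q(q)$.
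3. Return $\widehat h=h_{\widehat g}$, where $\widehat g=p_Q$ on each $Q\in\mathcal Q_M$.

---

The learner may take larger steps than (2) allows. This slack lets it correct a slightly misplaced tube at the next level without loss.

**Theorem 4.** *With probability at least $1-\delta$, Algorithm 2 queries $O(n\ell^{10+4\rho})$ labels and*
$$\mathrm{excess}(\widehat h)\le\begin{cases}C\ell^2\big(\nu^{1-\rho/2}n^{-1/2}+n^{-1/\rho}\big),&\rho<2,\\[2pt] C\ell\, n^{-1/\rho},&\rho\ge2.\end{cases}$$
*Hence $\widetilde O(\Lambda(\nu,\varepsilon))$ labels suffice for excess error $\varepsilon$. If we assume only $\mu\le A$, the same statement holds with the bound $\mathrm{excess}(\widehat h)\le C\ell\, n^{-1/\max\{2,\rho\}}$.*

Three features of the guarantee deserve comment.

- **Noise is nearly free for rough boundaries.** If $\alpha\le(d-1)/2$, arbitrary labels require no more queries than noiseless ones, up to logarithmic factors.
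- **Adaptivity to the noise level.** The algorithm does not use $\nu$.
- **Polynomial resources.** It observes $\mathrm{poly}(n,\ell)$ unlabeled points and never synthesizes a query. Every minimization is over a subset of $\Pi$, which has $\mathrm{poly}(n,\ell)$ elements.

## 3 Lower bounds: Optimality and the limits of entropy

We first show that Theorem 4 is tight. The proof is a standard bump construction, as in Castro and Nowak (2008). The same construction gives the classical passive rates, which we record for comparison.

**Theorem 5.** *Let $\nu_0\in[0,1/2]$ and let $\varepsilon$ be smaller than a constant. Suppose an algorithm uses at most $n$ labels and achieves excess error at most $\varepsilon$, with probability at least $1/2$, on every distribution with uniform marginal and $\nu\le\nu_0$. Then $n=\Omega(\Lambda(\nu_0,\varepsilon))$, even if it may query arbitrary points. If it is passive, then $n=\Omega\big((\nu_0+\varepsilon)^{1-\rho}\varepsilon^{-2}+\varepsilon^{-1-\rho}\big)$.*

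Algorithm 1 relies on the fact that a smooth boundary can be refined separately on separate cubes. Without such structure, a learner may have to search each tube in full.

**Theorem 6.** *For every $\rho>0$, there is a class $\mathcal G$ of functions $U\to[0,1]$, with sup-norm entropy $O(\kappa^{-\rho})$ at all scales $\kappa\in(0,1)$, such that the following holds for small $\varepsilon$. Under the uniform marginal, any algorithm that achieves error at most $\inf_{g\in\mathcal G}\mathrm{err}(h_g)+\varepsilon$ with probability at least $1/2$ for every $\eta$ needs $\Omega(\varepsilon^{-1-\rho}/\log(1/\varepsilon))$ labels. This holds even if it may query arbitrary points.*

## 4 Extensions

Theorem 4 follows from a generic guarantee (Appendix C), which has further consequences. In each statement below, $\varepsilon\le1/2$ and the guarantee holds with probability at least $1-\delta$.

**Prediction at a single point.** In the spirit of Backurs et al. (2020), a good classifier can be evaluated without being learned in full. The exponent does not depend on dimension or smoothness.

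**Corollary 1.** *Suppose $\mu\le A$. A version of Algorithm 2 defines a classifier with excess error $\widetilde O(\varepsilon)$ whose value at any given point can be computed with $\widetilde O(\varepsilon^{-2})$ labels.*

**Monotone classifiers.** After a change of coordinates, coordinatewise nondecreasing classifiers have Lipschitz boundaries.

**Corollary 2.** *Suppose $\mu\le A$. Then $\widetilde O(\varepsilon^{-\max\{2,d-1\}})$ labels suffice to achieve error within $\varepsilon$ of that of every monotone classifier on $[0,1]^d$.*

**Misspecified Tsybakov noise.** Let $h^\star$ be the Bayes classifier, whose boundary may be arbitrary, and let $a=\nu-\mathrm{err}(h^\star)$.

**Corollary 3.** *Suppose $\rho<2$ and $\mathbb P(|2\eta(x)-1|\le\tau)\le c\tau^\beta$ for all $\tau>0$. Then Algorithm 2 reaches excess error $\varepsilon$ with*
$$\widetilde O\big((a+\varepsilon)^{(2-\rho)\beta/(1+\beta)}\,\varepsilon^{-2}\big)$$
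*labels, where the constant also depends on $c$.*

For $a=O(\varepsilon)$, this is the exponent that Castro and Nowak (2008) obtain under a pointwise noise condition.

## 5 Discussion

We have determined the agnostic label complexity of smooth decision boundaries, up to logarithmic factors, for every dimension, smoothness and noise level. Two questions remain.

- **Proper learning.** Our output has a piecewise polynomial boundary and need not belong to the class. We do not know whether a learner restricted to $\Sigma$ can attain the same rate.
- **Unknown smoothness.** The algorithm uses $\alpha$, and its logarithmic factors grow with $\rho$. We have not tried to remove either dependence.

## References

A. Andoni, R. Krauthgamer, and K. Onak. Polylogarithmic approximation for edit distance and the asymmetric query complexity. *FOCS*, 2010.

A. Backurs, A. Blum, and N. Gupta. Active local learning. *COLT*, 2020.

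M.-F. Balcan, A. Beygelzimer, and J. Langford. Agnostic active learning. *ICML*, 2006.

C. Beck, A. Jentzen, and T. Kruse. Nonlinear Monte Carlo methods with polynomial runtime for high-dimensional iterated nested expectations. arXiv:2009.13989, 2020.

A. Blum and L. Hu. Active tolerant testing. *COLT*, 2018.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

R. Castro and R. Nowak. Minimax bounds for active learning. *IEEE Transactions on Information Theory*, 54(5), 2008.

C. K. Chow. On optimum recognition error and reject tradeoff. *IEEE Transactions on Information Theory*, 16(1), 1970.

M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 56(3), 2008.

S. Hanneke. Rates of convergence in active learning. *Annals of Statistics*, 39(1), 2011.

S. Hanneke. Agnostic active learning is always better than passive learning. *NeurIPS*, 2025.

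S. Hanneke and L. Yang. Minimax analysis of active learning. *JMLR*, 16, 2015.

S. Heinrich. Multilevel Monte Carlo methods. *Large-Scale Scientific Computing*, 2001.

M. Kääriäinen. Active learning in the non-realizable case. *ALT*, 2006.

M. Kearns, Y. Mansour, and A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 49, 2002.

V. Koltchinskii. Rademacher complexities and bounding the excess risk in active learning. *JMLR*, 11, 2010.

A. Locatelli, A. Carpentier, and S. Kpotufe. An adaptive strategy for active learning with smooth decision boundary. *ALT*, 2018.

E. Mammen and A. Tsybakov. Smooth discrimination analysis. *Annals of Statistics*, 27(6), 1999.

P. Petersen and F. Voigtlaender. Optimal learning of high-dimensional classification problems using deep neural networks. arXiv:2112.12555, 2021.

Y. Syed and G. Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. arXiv:2301.04095, 2023.

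A. Tsybakov. Optimal aggregation of classifiers in statistical learning. *Annals of Statistics*, 32(1), 2004.

A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

L. Wang. Smoothness, disagreement coefficient, and the label complexity of agnostic active learning. *JMLR*, 12, 2011.

S. Yan, K. Chaudhuri, and T. Javidi. Active learning from imperfect labelers. *NeurIPS*, 2016.

Y. Zhu and R. Nowak. Active learning with neural networks: Insights from nonparametric statistics. *NeurIPS*, 2022.

## Appendix A. Omitted details for Section 2.1

**Proof of Proposition 1.** Take the Taylor polynomial of $g$ of degree $\lceil\alpha\rceil-1$ at the center of $Q\in\mathcal Q_j$. Its error on $Q$ is at most $Cb^{-j\alpha}$, and its coefficients in the monomial basis are bounded by $C$. Let $\Pi$ consist of the polynomials of that degree whose coefficients are multiples of $b^{-M\alpha}$ in $[-C-1,C+1]$. Rounding changes a polynomial by $O(b^{-M\alpha})$ on $U$. The claim follows for a large enough $H_0\ge4$ depending only on $d,\alpha,L$. ∎

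**Proof of Proposition 2.** We use downward induction on $j$. For $j=M$, take $\phi=p$ in part 1. Part 2 follows from $|\Delta_Q(g,p)|\le AH_M/4$.

Let $j<M$. On each child $Q'$, take the minimizer $q$ in (2) and the function $\phi'$ that part 1 gives for $(Q',q)$. Then $W_{Q'}(p)=\Delta_{Q'}(p,\phi')$ and $\|\phi'-p\|_{Q'}\le H_j/2+H_{j+1}\le H_j$. Joining these functions proves part 1.

For part 2, choose on each child some $q\in\Pi$ with $\|g-q\|_{Q'}\le H_{j+1}/4$. Then $\|q-p\|_{Q'}\le H_j/2$, so
$$\Delta_{Q'}(g,p)+W_{Q'}(p)\le\Delta_{Q'}(g,q)+V_{Q'}(q)\le AH_M.$$
Averaging over the children completes the proof. ∎

**Choice of constants.** By equivalence of norms in finite dimension and rescaling, there is $c_0\in(0,1]$ such that
$$\frac1{|Q|}\int_Q|p|\ge c_0\|p\|_Q \tag{3}$$
for every cube $Q$ and every polynomial $p$ of degree less than $\alpha$. Set $K=3/c_0$.

Next take $C_2\ge A^2H_0$ large enough for the two applications of Lemma 1(i) below. These requirements involve only $A$ and $K$. All scans then have $\lambda\ge1$. Set $C_1=320(C_2+36)$.

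Finally, $b^{MD}\le b^Dn$ gives $\log(b^{MD}|\Pi|)\le C(\log n+\log\ell)$, with $C$ independent of $C_0$. We can therefore choose $C_0$ so that
$$8b^{MD}|\Pi|\le3^\ell\delta,\qquad AH_0\sqrt n\le2^{\ell-2},\qquad M\le\ell. \tag{4}$$

## Appendix B. Omitted details for Section 2.2

### B.1 Supporting lemmas

**Lemma 1.** *Suppose $\mu\le A$.*

*(i) For fixed $f,g$ whose graphs over $Q$ lie in $T$, the estimate from $\mathsf{Scan}(Q,T,\lambda)$ satisfies*
$$\|\widehat\Delta_Q(f,g)-\Delta_Q(f,g)\|_{(\ell)}\le C\Big(\sqrt{\ell\|f-g\|_Q/\lambda}+\ell/\lambda\Big),$$
*where $C$ depends only on $A$.*

*(ii) An adaptive sequence of scans whose total cost is always at most $S$ queries at most $4AS+\log(2/\delta)$ labels, with probability at least $1-\delta/2$.*

**Proof.** (i) The $J$ normalized summands are independent and bounded by $1/(J|Q|)\le1/\lambda$. Each is nonzero with probability at most $A|Q|\|f-g\|_Q$. Their total variance is thus at most $A\|f-g\|_Q/\lambda$. The claim is the moment form of Bernstein's inequality (Boucheron et al., 2013, Chapter 2).

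(ii) A scan observes at most $2\lambda/|Q|$ points and queries each with conditional probability at most $A|Q|w$. Over all scans, these probabilities sum to at most $2AS$. The number $N$ of queries therefore satisfies $\mathbb Ee^N\le e^{2(e-1)AS}$. Apply Markov's inequality. ∎

**Lemma 2 (Marcinkiewicz–Zygmund).** *For i.i.d. $Z_1,\dots,Z_N$ and $\ell\ge2$,*
$$\Big\|\frac1N\sum_tZ_t-\mathbb EZ_1\Big\|_{(\ell)}\le2\sqrt{\ell/N}\,\|Z_1\|_{(\ell)}.$$

**Proof.** Symmetrization and Khintchine's inequality bound the left side by $\frac{2\sqrt\ell}{N}\|(\sum_tZ_t^2)^{1/2}\|_{(\ell)}$. Apply the triangle inequality in $L^{\ell/2}$. ∎

### B.2 Proof of Theorem 3

We use downward induction on $j$. If the algorithm returns at line 1, it has no cost, and its error is at most $\xi$ by the definition of $V_Q$ or by Proposition 2. Otherwise $j<M$ and $\xi<AH_j$. In this case $I\le\ell$, and $a_i>\xi/4$ for all $i\le I$. Fix a polynomial $p$ covered on $Q$.

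**One call to $\mathsf{Step}$.** We claim that, for every child $Q'$ and $0\le i\le I$,
$$\|\mathsf{Step}(Q',i)(p)-W_{Q'}(p)\|_{(\ell)}\le a_i. \tag{5}$$
For $i=0$, this is Proposition 2. Let $i\ge1$, and let $q\in\Pi$ satisfy $\|q-p\|_{Q'}\le H_j/2$.

Since $H_j/2+H_{j+1}\le H_j$, the tube $T$ covers $q$ on $Q'$. Since $b^\alpha\ge24$, we also have
$$\frac{AH_{j+1}}{a_i/6}\le\frac{24AH_{j+1}}{\xi}\le\frac{AH_j}{\xi}\le2^{\ell-2}.$$
The induction hypothesis therefore gives $\|\widehat V_{Q'}(q)-V_{Q'}(q)\|_{(\ell)}\le a_i/6$. By Lemma 1(i) and $a_i\le AH_j$,
$$\|\widehat\Delta_{Q'}(p,q)-\Delta_{Q'}(p,q)\|_{(\ell)}\le C\big(C_2^{-1/2}+A/C_2\big)a_i\le a_i/6 .$$

The error of a minimum is at most the largest error of its terms. That largest error has $\ell$-th moment at most $|\Pi|(a_i/3)^\ell$, and $|\Pi|\le3^\ell$ by (4). This proves (5).

**Accuracy.** The expectations in line 4 telescope, giving $\mathbb E\widehat V_Q(p)=\mathbb E\,\mathsf{Step}(Q',I)(p)$ for a uniform child $Q'$. By (2) and (5), the bias is at most $a_I\le\xi/2$.

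The two calls in each difference in line 4 use the same child. By (5), the difference has norm at most $a_i+a_{i-1}=3a_i$. For fixed $i$, the differences are i.i.d., so Lemma 2 gives
$$\|\widehat V_Q(p)-\mathbb E\widehat V_Q(p)\|_{(\ell)}\le\sum_{i=1}^I6a_i\sqrt{\ell/N_i}\le\frac{I\xi}{2\ell}\le\frac\xi2 .$$

**Cost.** Our choice of $b$ gives $C_1\ell^5H_{j+1}\le\ell H_j$. By the induction hypothesis, $\mathsf{Step}(Q',i)$ thus costs at most
$$\frac{w\,(C_2\ell H_j+36C_1\ell^5H_{j+1})}{a_i^2}\le\frac{(C_2+36)\,\ell wH_j}{a_i^2}.$$
The same bound covers $\mathsf{Step}(Q',i-1)$. As $a_i>\xi/4$, we have $N_i\le160\ell^3a_i^2/\xi^2$. Summing over at most $\ell$ values of $i$ bounds the total cost by
$$320(C_2+36)\,\ell^5wH_j/\xi^2=C_1\ell^5wH_j/\xi^2.\qquad∎$$

## Appendix C. Generic version of Algorithm 2 and its guarantees

The generic version allows any tolerances satisfying $H_j/(H_0\sqrt n)\le\xi_j\le H_j$. We call those in line 1 of Algorithm 2 the *default* tolerances.

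**Definition 1.** Let $r\ge0$ and $\gamma\in(0,1]$. A function $g\in\Sigma$ is *$(r,\gamma)$-localized* if every measurable $f:U\to[0,1]$ satisfies
$$\|f-g\|_1\le r+\gamma^{-1}\big(\mathrm{err}(h_f)-\mathrm{err}(h_g)\big)_+ .$$

**Theorem 7.** *Suppose $\mu\le A$. Processing one cube of $\mathcal Q_j$ costs $O(\ell^9H_j^2/\xi_j^2)$. With probability at least $1-\delta/2$, the following hold for all $g\in\Sigma$.*

*(i) $\mathrm{err}(\widehat h)-\mathrm{err}(h_g)\le AH_M+12\sum_{j=1}^M\xi_j$.*

*(ii) If $\rho<2$, the tolerances are the default ones, and $g$ is $(r,\gamma)$-localized, then*
$$\mathrm{err}(\widehat h)-\mathrm{err}(h_g)\le C\ell^2\Big(r^{1-\rho/2}n^{-1/2}+\gamma\,(n\gamma^2)^{-1/\rho}\Big).$$

### C.1 Supporting lemmas

For $g\in\Sigma$, write $\Psi(Q)=\Delta_Q(g,p_Q)+V_Q(p_Q)$.

**Lemma 3.** *With probability at least $1-\delta/2$, the following hold for all $g\in\Sigma$. For $j\ge1$, $Q\in\mathcal Q_j$ and every candidate $q$ on $Q$,*
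$$\Psi(Q)\le\Delta_Q(g,q)+V_Q(q)+12\xi_j. \tag{6}$$
*For $j\ge0$ and $Q\in\mathcal Q_j$,*
$$\Delta_Q(g,\widehat g)\le\Psi(Q)+12\sum_{i>j}\xi_i. \tag{7}$$

**Proof.** Condition on the history before $Q$ is processed, and let $p$ be the polynomial of its parent. The tube covers every candidate, because $2KH_{j-1}+H_j\le3KH_{j-1}$. Theorem 3 applies by (4), so $\widehat V_Q(q)$ has error of norm at most $\xi_j$. By Lemma 1(i), $\widehat\Delta_Q(p,q)$ has error of norm at most $C(\sqrt{2K/C_2}+1/C_2)\xi_j\le\xi_j$.

By Markov's inequality, each error exceeds $3\xi_j$ with probability at most $3^{-\ell}$. There are at most $2b^{MD}$ cubes and $2|\Pi|$ estimates per cube. By (4), with probability at least $1-\delta/2$, no error exceeds this threshold. On that event, $p_Q$ minimizes $\Delta_Q(p,\cdot)+V_Q(\cdot)$ over the candidates to within $12\xi_j$. Adding $\Delta_Q(g,p)$ proves (6).

Now let $Q\in\mathcal Q_j$ with $j<M$. On each child $Q'$, the minimizer defining $W_{Q'}(p_Q)$ is a candidate. Thus (6) gives
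$$\Psi(Q')\le\Delta_{Q'}(g,p_Q)+W_{Q'}(p_Q)+12\xi_{j+1}.$$
The average of the right side over the children is $\Psi(Q)+12\xi_{j+1}$. Iterate down to level $M$, where $\Psi(Q')=\Delta_{Q'}(g,\widehat g)$. This proves (7). ∎

**Lemma 4.** *If $g$ is $(r,\gamma)$-localized, then every bounded measurable $f:U\to\mathbb R$ satisfies*
$$\|f-g\|_1\le(1+A)r+\gamma^{-1}\Delta_U(g,f)_+.$$

**Proof.** Let $E=\mathrm{err}(h_f)-\mathrm{err}(h_g)$ and $o=\|f-\bar f\|_1$. Then $\|f-g\|_1=\|\bar f-g\|_1+o$, and $\Delta_U(g,f)=E+o$ by (1). Also, $h_f=h_{\bar f}$ almost everywhere.

If $E\ge0$, then $\|f-g\|_1\le r+(E+o)/\gamma$. If $E<0$, then $\|\bar f-g\|_1\le r$. Hence $-E\le Ar$, and $o\le\Delta_U(g,f)_++Ar$. The claim follows in both cases. ∎

### C.2 Proof of Theorem 7

The tube used at level $j$ has width $6KH_{j-1}$. By Theorem 3 and $C_1\ell^5H_j\le\ell H_{j-1}$, one cube costs $O(\ell H_{j-1}^2/\xi_j^2)$. Since $H_{j-1}/H_j=O(\ell^4)$, this is $O(\ell^9H_j^2/\xi_j^2)$.

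We work on the event of Lemma 3. As $\|g-p_U\|_U\le1\le H_0/4$, Proposition 2 gives $\Psi(U)\le AH_M$. Part (i) follows from (7) and (1).

For part (ii), put
$$\sigma_j=b^{-j\alpha},\qquad \bar\xi_j=H_j\sqrt{b^{jD}/n}=H_0\,\sigma_j^{1-\rho/2}n^{-1/2}.$$
The sequence $\bar\xi_j$ is decreasing, $\xi_j\le\bar\xi_j$, and $H_M\le\bar\xi_M$.

Call $Q\in\mathcal Q_j$ *on track* if $\|p_Q-g\|_Q\le KH_j$. The root is on track. Call a cube *lost* if it is not on track but all its strict ancestors are. Lost cubes are disjoint. Let $v_j$ be the total volume of the lost cubes in $\mathcal Q_j$.

**The error on a lost cube.** Let $Q\in\mathcal Q_j$ be lost, and choose $q\in\Pi$ with $\|q-g\|_Q\le H_j/4$. Since the parent is on track, $q$ is a candidate. By (6) and Proposition 2,
$$\Psi(Q)\le AH_M+12\xi_j\le(A+12)\bar\xi_j. \tag{8}$$
Then (7) gives $\Delta_Q(g,\widehat g)\le C\ell\bar\xi_j$. Every cube of $\mathcal Q_M$ outside the lost cubes is on track, so
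$$\Delta_U(g,\widehat g)\le AKH_M+C\ell\sum_{j=1}^Mv_j\bar\xi_j. \tag{9}$$

**The volume of the lost cubes.** For a lost $Q\in\mathcal Q_j$, let $\phi_Q$ be the function given by Proposition 2 for $p_Q$. Thus $\Psi(Q)=\Delta_Q(g,\phi_Q)$ and $\|\phi_Q-p_Q\|_Q\le H_j$. With $q$ as above, $\|p_Q-q\|_Q\ge(K-\frac14)H_j$. By (3),
$$\frac1{|Q|}\int_Q|\phi_Q-g|\ge c_0\big(K-\tfrac14\big)H_j-\tfrac14H_j-H_j\ge H_j .$$

Let $f$ equal $\phi_Q$ on each lost cube of $\mathcal Q_j$, and $g$ elsewhere. Then $\|f-g\|_1\ge v_jH_j$, while (8) gives $\Delta_U(g,f)\le(A+12)v_j\bar\xi_j$. Lemma 4 yields
$$v_jH_j\le(1+A)r+(A+12)\,v_j\bar\xi_j/\gamma. \tag{10}$$
We distinguish two cases according to the ratio $\bar\xi_j/H_j=\sigma_j^{-\rho/2}n^{-1/2}$.

*Case 1: the ratio is at most $\gamma/(2A+24)$.* Then (10) gives $v_jH_j\le2(1+A)r$. Also $v_jH_j\le H_0\sigma_j$. Using $\min\{r,\sigma_j\}\le r^{1-\rho/2}\sigma_j^{\rho/2}$, we obtain
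$$v_j\bar\xi_j\le C\min\{r,\sigma_j\}\,\sigma_j^{-\rho/2}n^{-1/2}\le Cr^{1-\rho/2}n^{-1/2}.$$

*Case 2: the ratio is larger.* Then $\sigma_j\le C(n\gamma^2)^{-1/\rho}$, so
$$v_j\bar\xi_j\le H_0\sigma_j^{1-\rho/2}n^{-1/2}\le C\gamma(n\gamma^2)^{-1/\rho}.$$

Finally, $H_M\le H_0n^{-1/\rho}\le H_0\gamma(n\gamma^2)^{-1/\rho}$, because $\rho<2$ and $\gamma\le1$. Substituting into (9), and using $M\le\ell$ and (1), proves part (ii). ∎

### C.3 Proof of Theorem 4

With the default tolerances, $H_j^2/\xi_j^2=\max\{1,n/b^{jD}\}$. Level $j$ has $b^{jD}$ cubes, so it costs $O(\ell^9\max\{b^{jD},n\})=O(\ell^9b^Dn)$. Since $b^D=O(\ell^{4\rho})$ and $M\le\ell$, the total cost is at most $S=O(n\ell^{10+4\rho})$. Lemma 1(ii) gives the label bound with probability at least $1-\delta/2$. Every tube has width at least $H_M$, so at most $2b^{MD}S/H_M=\mathrm{poly}(n,\ell)$ unlabeled points are observed.

For $j<M$, we have $1\le b^{jD}<n$, and hence
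$$\xi_j=H_0(b^{jD})^{1/2-1/\rho}n^{-1/2}\le H_0n^{-1/\max\{2,\rho\}}.$$
Also $\xi_M=H_M\le H_0n^{-1/\rho}$. Theorem 7(i) gives $\mathrm{excess}(\widehat h)\le C\ell n^{-1/\max\{2,\rho\}}$. This uses only $\mu\le A$, and it covers the case $\rho\ge2$.

Now let $\rho<2$ and $\mu\ge1/A$, and let $g\in\Sigma$ have error $\nu$. For any $f:U\to[0,1]$,
$$\|f-g\|_1\le A\,\mathbb P(h_f\ne h_g)\le A\big(\mathrm{err}(h_f)+\nu\big)=2A\nu+A\big(\mathrm{err}(h_f)-\nu\big).$$
Thus $g$ is $(2A\nu,1/A)$-localized, and Theorem 7(ii) gives the stated bound. ∎

## Appendix D. Omitted details for Section 3

### D.1 Proof of Theorem 5

Fix a nonzero smooth function $\psi:\mathbb R^D\to[0,1]$ supported inside the open unit cube. For $s>0$, let $R=\lfloor(c_1/s)^{1/\alpha}\rfloor$. If $c_1$ and $s$ are small enough, all functions
$$s\sum_{i\in\{0,\dots,R-1\}^D}\omega_i\,\psi(Ru-i),\qquad\omega_i\in\{0,1\},$$
belong to $\Sigma$. Apply the Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9). It gives constants $c,s_0>0$ and, for each $s\le s_0$, a set $\Sigma_s\subseteq\Sigma$ of functions with values in $[0,s]$ such that
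$$\log|\Sigma_s|\ge cs^{-\rho}\ge4\log2,\qquad\|g-g'\|_1>2cs\quad\text{for distinct }g,g'\in\Sigma_s .$$

Let $\varepsilon/c\le s\le s_0$ and $t=\varepsilon/(cs)\le1$. For $g\in\Sigma_s$, set $\eta_g=1$ when $z>s$, and $\eta_g=\frac12+t(h_g-\frac12)$ when $z\le s$. Under the uniform marginal, $h_g$ is the Bayes classifier and has error $s(1-t)/2$. Any $h$ has excess error at least $t\cdot\mathrm{vol}(h\ne h_g)$. So a given $h$ has excess error at most $\varepsilon$ for at most one $g\in\Sigma_s$.

Draw $g$ uniformly from $\Sigma_s$. As a reference, take the distribution with $\eta=1/2$ for $z\le s$ and $\eta=1$ otherwise. Relative to this reference, a label has KL divergence at most $t^2$ if $z\le s$, and zero otherwise. By the chain rule, the mutual information between $g$ and the transcript is at most $nt^2$. For a passive learner, it is at most $nst^2$.

By Fano's inequality, success with probability $1/2$ requires mutual information at least $\frac12\log|\Sigma_s|-\log2\ge cs^{-\rho}/4$. Hence
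$$n=\Omega(s^{2-\rho}\varepsilon^{-2})\ \text{ for active learners},\qquad n=\Omega(s^{1-\rho}\varepsilon^{-2})\ \text{ for passive learners}.$$

The choice $s=\varepsilon/c$ is noiseless, so it is always admissible. It gives the terms $\varepsilon^{-\rho}$ and $\varepsilon^{-1-\rho}$. If $\nu_0<\varepsilon/c$, these already imply the claim. Otherwise, take $s=\min\{\nu_0,s_0\}$. This is admissible and has the order of $\nu_0+\varepsilon$, which gives the remaining terms. ∎

### D.2 Proof of Theorem 6

**The class.** For each power of two $k\ge2$, let $t=\lceil k^\rho/\log k\rceil+2$, and let $S$ be the least power of two with $S\ge128kt$. Split the domain into $S$ equal columns according to $u_1$, and into $k$ equal rows according to $z$.

Index the columns by the field $\mathbb F_S$. Each polynomial over $\mathbb F_S$ of degree less than $t$ defines a word $\omega\in\{0,1\}^S$, by evaluation followed by a fixed nonzero $\mathbb F_2$-linear map to $\mathbb F_2$. For a uniformly random polynomial, the coordinates of $\omega$ are $t$-wise independent fair bits.

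For a row $i\in\{1,\dots,k\}$, let $g_{i,\omega}$ equal $(i-\omega_s)/k$ on column $s$. Its classifier predicts $\omega$ on row $i$, zero below it, and one above it. Let $\mathcal G$ contain all these functions, over all $k$.

At scale $\kappa$, the functions with $k\ge2/\kappa$ are covered by $O(1/\kappa)$ constants. Each smaller $k$ contributes at most $kS^t=\exp(O(k^\rho))$ functions. The entropy is therefore $O(\kappa^{-\rho})$.

**The random instance.** Choose $k$ with $1/(16\varepsilon)<k\le1/(8\varepsilon)$. Draw $i$ and the polynomial uniformly. Label the cells of row $i$ by $\omega$, and label every other cell by an independent fair bit. Labels are constant within each cell.

The error of $h_{g_{i,\omega}}$ has mean $\frac12-\frac1{2k}$ and variance at most $1/(4kS)$. By Chebyshev's inequality, it is at most $\frac12-\frac3{8k}$ except with probability $16k/S\le1/8$.

**The learner.** Suppose the learner makes $n\le k(t-2)/8$ queries. Fix its internal randomness and the unlabeled data. Let $F$ be the event that it queries at most $t-2$ distinct cells of row $i$.

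Until $F$ fails, each newly queried cell has a fair label independent of $i$ and the past. Up to that time, the run can be coupled with a run on fully independent labels, which does not depend on $i$. In the latter run, at most $k/8$ rows have $t-1$ or more cells queried. Hence $\mathbb P(F)\ge7/8$.

Condition on $i$ and on a complete transcript in $F$. The output is then fixed, and the unqueried cells have pairwise independent fair labels. The error of the output thus has conditional mean at least $\frac12-\frac n{2kS}\ge\frac12-\frac1{16k}$ and conditional variance at most $1/(4kS)$. It is at least $\frac12-\frac3{16k}$ except with conditional probability $1/8$.

Altogether, with probability at least $5/8$, the learner's error exceeds that of $h_{g_{i,\omega}}$ by at least $3/(16k)>\varepsilon$. Some fixed labeling therefore makes it fail with probability greater than $1/2$. A successful learner needs $n>k(t-2)/8=\Omega(\varepsilon^{-1-\rho}/\log(1/\varepsilon))$. ∎

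## Appendix E. Omitted details for Section 4

**Proof of Corollary 1.** Use $n=\lceil\varepsilon^{-\max\{2,\rho\}}\rceil$ and the admissible tolerances $\xi_j=\min\{H_j,\varepsilon\}$. Theorem 7(i) gives excess error $O(\ell\varepsilon)$. To evaluate $\widehat h(u,z)$, it suffices to process the $M$ cubes containing $u$, at a total cost of $O(\ell^{10}\varepsilon^{-2})$. Lemma 1(ii) converts this into a label bound. Cubes can be processed on demand and their polynomials stored. Each uses fresh data and depends only on its parent, so the order of processing does not change the law of $\widehat h$. ∎

**Proof of Corollary 2.** Change coordinates to $u_i=(x_i-x_d+1)/2$ for $i<d$, and $z=x_d$. The new marginal is supported in $U\times[0,1]$ and has density at most $2^DA$. For a monotone $h\not\equiv0$, define
$$g(u)=\inf_{x':\,h(x')=1}\max\Big\{x'_d,\ \max_{i<d}(x'_i-2u_i+1)\Big\}.$$
This function is $2$-Lipschitz, and $h=h_g$ off its graph. Clipping $g$ to $[0,1]$ changes the classifier only on a null set. For $h\equiv0$, take $g\equiv1$. Apply the last statement of Theorem 4 with $\alpha=1$, $L=2$ and $\rho=d-1$. ∎

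**Proof of Corollary 3.** For every $\tau\in(0,1]$ and every classifier $h$,
$$\mathbb P(h\ne h^\star)\le c\tau^\beta+\big(\mathrm{err}(h)-\mathrm{err}(h^\star)\big)/\tau .$$
Apply this to $h_f$ and to a best classifier $h_g$ in the class. The triangle inequality and $\mu\ge1/A$ show that $g$ is $(r,\gamma)$-localized with $r=2A(c\tau^\beta+a/\tau)$ and $\gamma=\tau/A$.

Choose $\tau=(a+\varepsilon)^{1/(1+\beta)}$. Then both $r$ and $\varepsilon/\gamma$ are $O(\tau^\beta)$. By Theorem 7(ii), it suffices to take
$$n=\widetilde O\Big(\frac{r^{2-\rho}+(\varepsilon/\gamma)^{2-\rho}}{\varepsilon^2}\Big)=\widetilde O\big(\tau^{\beta(2-\rho)}\varepsilon^{-2}\big).$$
The label bound in Theorem 4 completes the proof. ∎
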